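# Sherali-Adams Gives an $O(\log^2 k)$ Gap for Layered Directed Steiner Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that $\ell-2$ rounds of the Sherali-Adams hierarchy, applied to a natural edge relaxation of Directed Steiner Tree, leave an integrality gap of $O(\min\{\ell,\log k\}\cdot\log k)$ in simple $\ell$-layered graphs with $k$ terminals. The previous bound, due to Friggstad et al., is $O(\ell\cdot\log k)$ after $\ell$ rounds. For this relaxation and $\ell\ge3$, both parameters are optimal: $\ell-3$ rounds leave an unbounded gap, and $O(\ell)$ rounds gain only a constant factor in the worst case. With $O(\ell^8)$ rounds the gap falls to $O(\log^2k/\log\log k)$. The main ingredient is an $O(\log^2 k)$ bound on the gap of the Group Steiner Tree LP in trees of any size and height.

We also show that $R$ rounds of the Lovász-Schrijver hierarchy on the same relaxation leave a gap of $\Omega(\sqrt k/R)$ in some 5-layered graphs. This disproves the bound that Friggstad et al. announced for that hierarchy.

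## 1 Introduction

An instance of Directed Steiner Tree (DST) consists of a directed graph $G=(V,E)$ with costs $c_e\ge0$, a root $r$ and a set $X$ of terminals. A solution is a set of edges through which $r$ reaches every terminal, and $OPT_G$ is the least cost of a solution. The remaining nodes are *Steiner nodes*. We write $n=|V|$ and $k=|X|$. All graphs are simple, every node is reachable from $r$, and $k\ge2$ in asymptotic bounds.

DST has a polynomial-time $O(k^\epsilon)$-approximation for every fixed $\epsilon>0$ [4] and a quasi-polynomial-time $O(\log^2k/\log\log k)$-approximation [8]. Recent work excludes polylogarithmic ratios in deterministic polynomial time, assuming $\mathrm{FPT}\ne\mathrm{W}[1]$ [10] or the Satisfiability Hypothesis [2]. Because of Zelikovsky's height reduction [19, 3], relaxations are usually studied on layered instances.

**Definition 1.** *An instance is* $\ell$-layered *if its nodes are split into layers $V_0=\{r\},V_1,\dots,V_\ell=X$ and each edge goes from some layer to the next.*

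We assume $\ell\ge2$. The standard relaxation is

$$\min\Big\{\sum_e c_ex_e:\ x\in[0,1]^E,\ \ x(\delta^{in}(S))\ge1\ \text{ for all } S\subseteq V-r \text{ meeting } X\Big\}.\tag{P0}$$

Zosin and Khuller [20] gave, for infinitely many $k$, a 4-layered instance on which (P0) has gap $\Omega(\sqrt k)$. Rothvoss [16] obtained a gap of $O(\ell\log k)$ from $O(\ell)$ rounds of the Lasserre hierarchy on a flow formulation. Friggstad, Könemann, Kun-Ko, Louis, Shadravan and Tulsiani [6] proved the same bound for $\ell$ rounds of Sherali-Adams on the LP (P1) below. They also stated it for $2\ell$ rounds of Lovász-Schrijver, deferring the proof.

Laekhanukit [13] and Pashkovich, Pozzi and Sanità [15] later reached $O(\ell\log k)$ without hierarchies. Hajiaghayi and Yun [10] showed that this factor needs $\Omega(\ell)$ rounds in the worst case, even for Lasserre on the flow formulation. Belgi and Nutov [2] considered unit-cost layered graphs of height at most $2^{(\log k)^\theta}$, for fixed rational $0<\theta<1$. They showed that a polylogarithmic gap takes $2^{\Theta((\log k)^\theta)}$ Sherali-Adams rounds there.

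The factor $\ell$ comes from the Group Steiner Tree (GST) problem. Here the graph is undirected, and the root must be connected to at least one node of each of $k$ groups $X_t$. Its relaxation is

$$\min\Big\{\sum_e c_ez_e:\ z\ge0,\ \ z(\delta(S))\ge1\ \text{ for all } S\subseteq V-r\text{ containing a group}\Big\}.\tag{GST-LP}$$

**Theorem 1 (Garg, Konjevod and Ravi [7]; see also [6]).** *On trees with $n$ nodes and height $h$, (GST-LP) has gap $O(\min\{h,\log n\}\cdot\log k)$.*

Halperin et al. [11] proved a lower bound of $\Omega(\log^2k)$, which is tight on hierarchically well-separated trees. Ratios of $O(\log^2k)$ against the integral optimum are known for all graphs, in quasi-polynomial time [5] and recently in polynomial time (see the discussion in [2]). We know of no earlier $O(\log^2k)$ bound for (GST-LP) on general trees.

### 1.1 Our Results and Techniques

We use the relaxation of [6] and call its feasible region $\mathcal P$.

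$$\begin{aligned}\min\quad&\textstyle\sum_{e}c_ex_e&&&&\text{(P1)}\\ \text{s.t.}\quad&x(\delta^{in}(t))\ge1&&t\in X&&(1)\\&x(\delta^{in}(v))\le1&&v\in V-r&&(2)\\&x(\delta^{in}(v))\ge x_e&&v\text{ a Steiner node},\ e\in\delta^{out}(v)&&(3)\\&0\le x_e\le1&&e\in E\end{aligned}$$

Its $R$-round lifts $\mathrm{SA}_R(\mathcal P)$ and $\mathrm{LS}_R(\mathcal P)$ are defined in Section 2. The gap of a lift is $OPT_G$ divided by the least cost of a point in it. The first theorem is our main result.

**Theorem 2.** *In $\ell$-layered instances, $\mathrm{SA}_{\ell-2}(\mathcal P)$ has gap $O(\min\{\ell,\log k\}\cdot\log k)$. A solution witnessing this bound can be found from a point of the lift in expected time $n^{O(\ell)}$.*

It rests on the following strengthening of Theorem 1, which matches the lower bound of [11].

**Theorem 3.** *Let $z$ be feasible for (GST-LP) on a tree of height $h\ge1$. In expected polynomial time one can sample a rooted subtree that contains each edge $e$ with probability at most $z_e$ and meets each group with probability at least $1/(5+2\min\{h,\ln k\})$. Hence the gap on trees is $O(\min\{h,\log k\}\cdot\log k)$.*

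The gap in Theorem 2 is asymptotically smaller than that of [6] when $\ell=\omega(\log k)$. The next theorem shows that nothing better is possible with $O(\ell)$ rounds.

**Theorem 4.** *Let $\ell\ge3$.*

*(a) For every $k\ge1$, the gap of $\mathrm{SA}_{\ell-3}(\mathcal P)$ is unbounded over $\ell$-layered instances with $k$ terminals.*

*(b) For every $R\ge0$ and every $k$ above an absolute constant, some $\ell$-layered instance with $k$ terminals has gap $\Omega\big(\min\{\ell,\log k\}\cdot\log k\,/\,(1+R/\ell)\big)$ for $\mathrm{SA}_R(\mathcal P)$.*

A number of rounds polynomial in $\ell$ does help, already for $\ell=\Theta(\log k)$.

**Theorem 5.** *If $R\ge(\ell+1)^8$, then $\mathrm{SA}_R(\mathcal P)$ has gap $O(\log k+\log^2k/\log R)$ in $\ell$-layered instances.*

Using Theorem 2 when $\ell\le\sqrt{\log k}$ and Theorem 5 otherwise, $(\ell+1)^8$ rounds give a gap of $O(\log^2k/\log\log k)$ for large $k$. This is the ratio of [8], attained by lifting (P1) on the layered graph itself.

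Finally, Sherali-Adams cannot be replaced by Lovász-Schrijver.

**Theorem 6.** *For infinitely many $k$ and every $R\ge1$, some 5-layered instance with $k$ terminals has gap $\Omega(\sqrt k/R)$ for $\mathrm{LS}_R(\mathcal P)$.*

Taking $R=10$ disproves Theorem 3 of [6]. The Sherali-Adams results of that paper are unaffected. Our lower bounds concern lifts of (P1), and we do not claim that their instances have size polynomial in $k$.

The analysis behind Theorem 1 pays for every level at which two paths to the same group can separate. Our rounding grows long paths and pays only when a new path branches off, much as in a heavy-path decomposition [18]. To choose these paths in a fractional solution, we fill the tree from the leaves in $k$ equal stages. A concavity argument shows that a root-leaf route changes path $O(\log k)$ times on average. Theorem 2 then follows from the embedding of [6], which we carry out with two fewer rounds.

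For Theorem 5 we condition on the paths of many sampled terminals at once. Saving a $\log\log k$ factor by making several splits in one step goes back to [5, 8], and measuring the progress of conditioning by entropy is familiar from [1].

Both lower bounds come from one construction. We hide the terminals' paths among decoy paths and extrapolate to a negative expected number of decoys. This is in the spirit of Grigoriev's knapsack bound [9]. Routing terminals through separate copies also appears in the lower bounds of [2].

Section 2 contains the definitions. Section 3 proves Theorem 3, Section 4 proves Theorems 2 and 5, and Section 5 proves Theorems 4 and 6.

## 2 Preliminaries

### 2.1 The Sherali-Adams Hierarchy

We write $A+e$ for $A\cup\{e\}$ and $y_e$ for $y_{\{e\}}$.

**Definition 2 ([17]).** *$\mathrm{SA}_R(\mathcal P)$ consists of the vectors $y$, indexed by sets of at most $R+1$ edges, such that $y_\emptyset=1$ and*

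$$\sum_{H\subseteq J}(-1)^{|H|}\Big(\sum_e a_e\,y_{(I\cup H)+e}-a_0\,y_{I\cup H}\Big)\ge0\tag{4}$$

*for every constraint $\sum_ea_ex_e\ge a_0$ of (P1) and all $I,J\subseteq E$ with $|I|+|J|\le R$. The cost of $y$ is $\sum_ec_ey_e$.*

**Lemma 1.** *Let $y\in\mathrm{SA}_R(\mathcal P)$ and $|A|\le R$.*

*(a) $0\le y_{A+e}\le y_A$ for every edge $e$.*

*(b) $\sum_{e\in\delta^{in}(v)}y_{A+e}\le y_A$ for $v\ne r$, with equality if $v$ is a terminal or the tail of an edge of $A$.*

*(c) $y_{A+vw}\le y_{A+rv}$ for every edge $vw$ with $v\in V_1$.*

*Proof.* Use (4) with $I=A$ and $J=\emptyset$. The bounds on $x_e$ give (a). Constraint (2) gives the inequality in (b), and (1) or (3) gives its reverse. Part (c) is (3), since $rv$ is the only edge entering $v$. ∎

### 2.2 The Lovász-Schrijver Hierarchy

Let $\mathcal K_0=\{\alpha(1,x):\alpha\ge0,\ x\in\mathcal P\}$, with coordinates indexed by $\{0\}\cup E$.

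**Definition 3 ([14]).** *For $j\ge1$, a vector $y$ lies in $\mathcal K_j$ if some symmetric matrix $Y$ has row $Y_0$ and diagonal equal to $y$, and has $Y_e\in\mathcal K_{j-1}$ and $Y_0-Y_e\in\mathcal K_{j-1}$ for all $e\in E$. We put $\mathrm{LS}_R(\mathcal P)=\{y\in\mathcal K_R:y_0=1\}$.*

Each $\mathcal K_j$ is a convex cone containing $(1,x)$ for every integral $x\in\mathcal P$.

### 2.3 Notation

We follow [6]. Paths starting at $r$ are *rooted*, and we often identify a path with its edge set. The rooted paths ending at a node $v$ or with an edge $e$ form the sets $Q(v)$ and $Q(e)$. We let $Q_i(v)$ be the set of paths from a node of $V_i$ to $v$.

The tree $\mathcal T(G)$ has the rooted paths as its nodes. A path $P\in Q(e)$ is joined to its parent $P-e$ by an edge of cost $c_e$, and the group of terminal $t$ is $Q(t)$. This tree has height $\ell$ and $n^{O(\ell)}$ nodes. Any GST solution in it projects to a DST solution in $G$ that costs no more. In a rooted tree, we index each edge by its lower endpoint.

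## 3 Rounding for Trees

We begin the proof of Theorem 3 by normalizing the instance. By max-flow/min-cut, $z$ supports a unit flow $f^t$ from the root to each group $X_t$, directed away from the root. For every $t$ and $v\in X_t$, attach a new leaf to $v$ at cost zero, let it replace $v$ in $X_t$, and extend the flow to it. The groups are now disjoint sets of leaves, and the height is at most $h+1$.

Let $f^t_v$ be the flow through $v$, with $f^t_r=1$. Redefine $z_v=\max_tf^t_v$, which increases no original value, and delete the nodes with $z_v=0$. Now $z_r=1$, the values $z_v$ do not increase away from the root, and every leaf lies in exactly one group.

### 3.1 Filling the Tree

For $i=0,\dots,k$ define, from the leaves upward,

$$w_v(i)=\frac ik\,z_v\quad\text{for a leaf }v,\qquad w_v(i)=\min\Big\{z_v,\sum_{u\text{ child of }v}w_u(i)\Big\}\quad\text{otherwise.}$$

For $i\ge1$ let $d_v(i)=w_v(i)-w_v(i-1)$. At an internal node $v$, let $D_v(i)=\sum_{u\text{ child of }v}d_u(i)$, and call $o_v(i)=D_v(i)-d_v(i)$ the *overflow* at stage $i$.

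**Lemma 2.**

*(a) $d_v(1)\ge\dots\ge d_v(k)\ge0$, and $\sum_id_v(i)\le z_v$ with equality at leaves.*

*(b) $o_v(j)\ge0$. If $o_v(j)>0$, then $\sum_{i\le j}d_v(i)=z_v$ and $d_v(i)=0$ for $i>j$.*

*(c) $o_v(1)=0$ for all internal $v$. Also $d_r(1)=1$ and $d_r(i)=0$ for $i>1$.*

*Proof.* Taking sums, and taking the minimum with a constant, preserve nondecreasing concave sequences. This gives (a).

Truncation at $z_v$ cannot increase an increment, so $o_v(j)\ge0$. If $w_v(j)<z_v$, there is no truncation at stages $j-1$ and $j$, so $o_v(j)=0$. This gives (b).

Since $\frac1k\sum_tf^t_v\le z_v$, induction from the leaves shows that $w_v(1)=\frac1k\sum_tf^t_v$ and that nothing overflows at stage 1. In particular $w_r(1)=1=z_r$, which gives (c). ∎

The algorithm moves *tokens* down the tree. A token has a type $(v,i)$, consisting of a node and a stage, and several tokens may have the same type. All random choices are independent, and $0/0$ is read as $0$.

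**Algorithm 1** (Tree Rounding Subroutine)

1. Create one token of type $(r,1)$.
2. For each token, of type $(v,i)$ with $v$ internal:
   - Create exactly one *heir*. For each child $u$ of $v$, the heir has type $(u,i)$ with probability $d_u(i)/D_v(i)$.
   - For each child $u$ and each stage $j$, create a *recruit* of type $(u,j)$ with probability $\dfrac{o_v(j)}{z_v}\cdot\dfrac{d_u(j)}{D_v(j)}$.
3. Return the subtree formed by the nodes that received a token.

The recruit probability is at most $d_u(j)/z_v\le1$. Only types with $d_v(i)>0$ are ever created, so the heir is well defined.

### 3.2 Analysis

The *rank* of a token is the number of recruits among the token and its ancestors. Put $g(1)=0$ and $g(j)=1+\sum_{i=1}^{j-1}1/i$ for $j\ge2$. Then $g$ is increasing and $g(k)\le2+\ln k$. Exchanging the order of summation gives $\sum_{i\le j}g(i)=j\sum_{i<j}1/i$, so

$$g(j)=1+\frac1j\sum_{i=1}^jg(i)\qquad(j\ge2).\tag{5}$$

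**Lemma 3.** *The expected number of tokens of type $(v,i)$ is $d_v(i)$. The expected sum $\Delta_v(i)$ of their ranks is at most $d_v(i)g(i)$.*

*Proof.* Both claims hold at the root by Lemma 2(c). Assume them at $v$, and let $u$ be a child of $v$. The expected number of tokens of type $(u,j)$ is

$$\frac{d_u(j)}{D_v(j)}\Big(d_v(j)+o_v(j)\sum_i\frac{d_v(i)}{z_v}\Big)=d_u(j),$$

because the inner sum is 1 whenever $o_v(j)>0$. Similarly,

$$\Delta_u(j)\le\frac{d_u(j)}{D_v(j)}\Big(d_v(j)g(j)+o_v(j)\sum_i\frac{d_v(i)}{z_v}\big(1+g(i)\big)\Big).$$

Suppose $o_v(j)>0$. By Lemma 2, $j\ge2$ and the numbers $d_v(i)/z_v$ form a nonincreasing probability vector on $\{1,\dots,j\}$. The average of the increasing function $1+g$ under this vector is at most its uniform average, which is $g(j)$ by (5). So in all cases the bracket is at most $D_v(j)g(j)$. ∎

Thus $v$ is returned with probability at most $\sum_id_v(i)\le z_v$, and the expected running time is polynomial. Fix a group $X_t$, and let $Z$ count the tokens on its leaves. Then $\mathrm E[Z]=\sum_{v\in X_t}z_v=1$.

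**Lemma 4.** $\mathrm E[Z(Z-1)]\le2\min\{h+1,\,2+\ln k\}$.

*Proof.* Call the tokens counted by $Z$ *hits*. Let $q_v(i)$ be the expected number of hits descending from a token of type $(v,i)$. Let $b_v$ be the part of this expectation contributed through the token's recruits. It does not depend on $i$. Counting the hits below $v$ in two ways gives

$$\sum_id_v(i)q_v(i)=f^t_v\le z_v.$$

The heir and the possible recruits of a token contribute independently. Hence the expected number of ordered pairs of distinct hits whose last common ancestor is a given token of type $(v,i)$ is at most

$$2(q_v(i)-b_v)b_v+b_v^2\le2q_v(i)b_v.$$

Summing over all tokens at internal nodes,

$$\mathrm E[Z(Z-1)]\le2\sum_vb_v\sum_id_v(i)q_v(i)\le2\sum_vz_vb_v.$$

If $b_v>0$, then $v$ overflows at some stage, so the expected number of tokens at $v$ is exactly $z_v$. Therefore $z_vb_v$ is the expected number of hits whose ancestry includes a recruit created by a token at $v$. So $\sum_vz_vb_v$ is the expected total rank of the hits. This is at most $(h+1)\mathrm E[Z]$, and by Lemma 3 it is also at most $g(k)\mathrm E[Z]$. ∎

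Put $\alpha=5+2\min\{h,\ln k\}$. By Cauchy-Schwarz, $\Pr[Z>0]\ge\mathrm E[Z]^2/\mathrm E[Z^2]\ge1/\alpha$.

Take the union of $\lceil\alpha\ln(4k)\rceil$ independent runs. It misses some group with probability at most $1/4$. By Markov's inequality, it costs more than $4\lceil\alpha\ln(4k)\rceil$ times the cost of $z$ with probability at most $1/4$. This proves Theorem 3.

## 4 Sherali-Adams Gap for $\ell$-Layered Graphs

We need the following variant of Lemma 4 of [6].

**Lemma 5.** *Let $y\in\mathrm{SA}_R(\mathcal P)$, $w\in V_j$, $i\le j$ and $|A|+j-i\le R+1$. Then $\sum_{Q\in Q_i(w)}y_{A\cup Q}\le y_A$, with equality if $w$ is a terminal or the tail of an edge of $A$.*

*Proof.* Use induction on $j-i$, the case $i=j$ being trivial. Each path of $Q_i(w)$ arises in exactly one way from a path $Q\in Q_{i+1}(w)$ and an edge entering the first node of $Q$. Apply Lemma 1(b) to that node and to $A\cup Q$, which has at most $R$ edges. ∎

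Fix $y\in\mathrm{SA}_{\ell-2}(\mathcal P)$. For a rooted path $P$ with at least two edges, let $\hat P$ be $P$ without its first edge. If $P$ has one edge, let $\hat P=P$. Define a vector on $\mathcal T(G)$ by $z_P=y_{\hat P}$.

### 4.1 Cost Analysis

**Lemma 6.** *The vectors $z$ and $y$ have the same cost.*

*Proof.* We show that $\sum_{P\in Q(e)}z_P=y_e$ for each edge $e=uw$. This is clear if $u=r$. Otherwise $u\in V_j$ with $1\le j\le\ell-1$, and the sum is $\sum_{Q\in Q_1(u)}y_{Q+e}$. It equals $y_e$ by Lemma 5. ∎

### 4.2 Feasibility

**Lemma 7.** *The vector $z$ is feasible for (GST-LP) on $\mathcal T(G)$.*

*Proof.* Fix $t\in X$, and send $z_{P^*}$ units from the root to each leaf $P^*\in Q(t)$. The total is $\sum_{Q\in Q_1(t)}y_Q=1$ by Lemma 5. It remains to check that the flow entering each node $P$ is at most $z_P$.

If $P$ has $j\ge2$ edges, this flow is at most $\sum_{Q\in Q_j(t)}y_{\hat P\cup Q}$. Since $|\hat P|+\ell-j=\ell-1$, Lemma 5 bounds the sum by $y_{\hat P}$.

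If $P$ is the edge $rv$, then each $P^*\in Q(t)$ extending $P$ consists of $rv$, an edge $vw$ and a path $Q\in Q_2(t)$, and $Q$ determines $P^*$. As $|Q|=\ell-2$, Lemma 1(c) gives $z_{P^*}=y_{Q+vw}\le y_{Q+rv}$. The sum over $Q$ is at most $y_{rv}$ by Lemma 5. ∎

Applying Theorem 3 to $z$ and projecting to $G$ proves Theorem 2.

### 4.3 Using More Rounds

We now prove Theorem 5. Let $y\in\mathrm{SA}_R(\mathcal P)$, $b=\lfloor R^{1/8}\rfloor\ge\ell+1\ge3$ and $s=b^6$. Every edge set used below has size at most $(\ell+2)(s\ell+1)\le b^8\le R$.

Suppose $y_A>0$, and let $t_1,\dots,t_j$ be a list of terminals, possibly with repetitions. By Lemma 5, the numbers $y_{A\cup P_1\cup\dots\cup P_j}/y_A$ form a probability distribution $\Pr_A$ on $Q(t_1)\times\dots\times Q(t_j)$. Removing an entry from the list gives the corresponding marginal. We write $\lambda_t$ for the path drawn for the entry $t$.

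Let $X'$ be the set of terminals not yet connected. We run the following procedure, starting with the trivial rooted path and $A=\emptyset$.

**Algorithm 2** ($\mathrm{Grow}(P,A)$)

1. Put $q(t)=\Pr_A[P\subseteq\lambda_t]$ for $t\in X'$. Let $\pi$ be the distribution proportional to $q$, or any distribution on $X'$ if $q=0$.
2. Draw $s$ terminals independently from $\pi$, and draw their paths from $\Pr_A$. Let $A'$ be the union of $A$ and these paths.
3. Let $K$ consist of $P$ and all prefixes of the drawn paths that extend $P$. Select every path in $K$.
4. For each $P'\notin K$ that extends a path of $K$ by one edge, call $\mathrm{Grow}(P',A'\cup P')$ independently with probability $y_{A'\cup P'}/y_{A'}$.

A call and its descendants select a given extension $P^*$ of $P$ with probability $y_{A\cup P^*}/y_A$. Indeed, given Step 2, the probability is $y_{A'\cup P^*}/y_{A'}$. This is trivial for $P^*\in K$ and follows by downward induction on $|P|$ otherwise. Lemma 5 then evaluates the average over Step 2.

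So the whole run selects $P^*$ with probability $y_{P^*}$. By Lemma 5, the expected cost of the selected edges is at most $\sum_ec_ey_e$, and the number $Z_t$ of selected paths in $Q(t)$ has mean 1.

**Lemma 8.** $\displaystyle\frac1{|X'|}\sum_{t\in X'}\mathrm E[Z_t(Z_t-1)]\le4+\frac{2\ln k}{\ln b-1}$.

*Proof.* For a call, put $q'(t)=\Pr_{A'}[P\subseteq\lambda_t]$, and let $\pi'$ be proportional to $q'$. Given Step 2, the paths of $K$ and the possible subcalls contribute independently to $Z_t$, with total mean $q'(t)$. Charging each pair of selected paths to the call that separates them gives

$$\mathrm E[Z_t(Z_t-1)]\le\mathrm E\sum_{\text{calls}}q'(t)^2.$$

*A random walk.* A *state* is a call, either before or after Step 2, together with the chain of calls and draws leading to it. Choose a uniformly random *target* $t\in X'$, and walk down from the initial call as follows. In Step 2, also draw $\lambda_t$, and condition the joint draw of the paths on $P\subseteq\lambda_t$. Stop if $\lambda_t\in K$. Otherwise move to the call for the unique $P'$ in Step 4 that is a prefix of $\lambda_t$, and forget the rest of $\lambda_t$.

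Each transition between states has the probability it has in the algorithm, multiplied by the ratio of the new value of $q(t)$ or $q'(t)$ to the old one. So the probability that the target is $t$ and the walk reaches a state equals the probability that the algorithm reaches it, multiplied by $q(t)/|X'|$ before Step 2 and by $q'(t)/|X'|$ after it. In particular, given the state, the target has distribution $\pi$ or $\pi'$ respectively.

Index the calls of the walk by $i=0,\dots,\ell$. The left side of the lemma is at most $\mathrm E\sum_iq'_i(t)$, where terms after the walk stops are zero. For $i\ge1$ let

$$T_i=\{u\in X':\ q'_i(u)\ge1/b\ \text{ and }\ \pi'_i(u)\le b\,\pi_{i-1}(u)\},$$

with $T_i=\emptyset$ if the walk has stopped. After a stop, let $\pi_i$ and $\pi'_i$ denote the distribution of the target given the entire walk. Then

$$\mathrm E[q'_i(t)]\le\frac1b+\Pr[\pi'_i(t)>b\,\pi_{i-1}(t)]+\Pr[t\in T_i].\tag{6}$$

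*The middle term.* Put $\Lambda_i=\ln(\pi'_i(t)/\pi_{i-1}(t))$. Conditioning on the later state shows that $\mathrm E[e^{-\Lambda_i}]\le1$. The function $x+e^{-x}-1$ is nonnegative, and it exceeds $\ln b-1$ when $x>\ln b$. Hence

$$(\ln b-1)\Pr[\Lambda_i>\ln b]\le\mathrm E[\Lambda_i].$$

Now $\mathrm E[\Lambda_i]$ is the drop in the conditional entropy of the target between the two states. For indices $i$ of the same parity these stretches of the walk do not overlap, so $\sum_i\mathrm E[\Lambda_i]\le2\ln k$.

*The last term.* Let $\kappa=\sum_uq'_i(u)$ and $p(u,u')=\Pr_{A'_i}[P_i\subseteq\lambda_u\cap\lambda_{u'}]$. Define

$$\Gamma_i=\frac1\kappa\sum_{u,u'\in X'}\pi_{i-1}(u')\,p(u,u'),$$

and $\Gamma_i=0$ if the walk has stopped.

Imagine that call $i-1$ draws one extra terminal from $\pi_{i-1}$, together with its path. By consistency of the distributions $\Pr_A$, the mean $\mathrm E[\Gamma_i]$ is the probability that the walk continues to call $i$ and the extra path contains $P_i$. In that event, the extra path shares a strictly longer prefix with $\lambda_t$ than each of the other $s$ drawn paths does. By symmetry, $\mathrm E[\Gamma_i]\le1/(s+1)$.

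Fix a state with $T_i\ne\emptyset$, and let $\bar p$ be the average of $p$ over $T_i\times T_i$. Draw $2b$ independent uniform members of $T_i$, and draw their paths from $\Pr_{A'_i}$. Each path contains $P_i$ with probability at least $1/b$. Bonferroni's inequality gives $1\ge2-\binom{2b}2\bar p$, so $\bar p\ge1/(2b^2)$.

Moreover, $\pi_{i-1}(u')\ge1/(b^2\kappa)$ for $u'\in T_i$, and $\pi'_i(T_i)\le|T_i|/\kappa$. Therefore

$$\Gamma_i\ge\frac{|T_i|^2}{2b^4\kappa^2}\ge\frac{\pi'_i(T_i)^2}{2b^4}.$$

By Cauchy-Schwarz, $\Pr[t\in T_i]=\mathrm E[\pi'_i(T_i)]\le\sqrt{2b^4/s}<2/b$.

Sum (6) over $1\le i\le\ell<b$, and add 1 for $i=0$. ∎

Let $\beta=5+2\ln k/(\ln b-1)$, which is $O(1+\log k/\log R)$. By Lemma 8 and convexity, one run connects at least $\sum_{t\in X'}1/\mathrm E[Z_t^2]\ge|X'|/\beta$ terminals of $X'$ in expectation. After $\lceil\beta\ln(4k)\rceil$ runs, with $X'$ updated each time, at most $1/4$ of a terminal remains in expectation. Markov's inequality, applied to this number and to the cost, completes the proof of Theorem 5.

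## 5 Lower Bounds

### 5.1 A Signed Measure on Solutions

The construction starts from three pieces of data:

- a layered instance $B$;
- independent random $r$-$t$ paths $\lambda_t$ in $B$, one for each terminal;
- a real weight $W_P$ for each $P\in\Pi$, where $\Pi$ is the set of rooted paths ending at Steiner nodes.

For a path $\sigma$, put $f^t(\sigma)=\Pr[\sigma\subseteq\lambda_t]$. If $\sigma$ has at least one edge and ends at a Steiner node, let $W(\sigma)$ be the total weight of the paths in $\Pi$ that end with $\sigma$.

Define reals $a_P$ by the triangular system $\sum_{P'\in\Pi,\,P'\supseteq P}a_{P'}=W_P-\sum_tf^t(P)$, for $P\in\Pi$. Summing over the paths $P$ that end with $\sigma$ gives

$$\sum_{P\in\Pi,\ P\supseteq\sigma}a_P=W(\sigma)-\sum_tf^t(\sigma).\tag{7}$$

Form $G$ from $B$ by replacing each Steiner node with $N$ copies. Each edge is replaced by all edges between copies of its endpoints, at the same cost. Solutions project from $G$ to $B$ and lift from $B$ to $G$, so $OPT_G=OPT_B$. A bar denotes projection to $B$.

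For $m\in\mathbb Z_{\ge0}^\Pi$ and large $N$, define a random solution $F(m)$ in $G$. List the paths $\lambda_t$ together with $m_P$ *decoys* equal to $P$, for each $P\in\Pi$. Independently at each Steiner node of $B$, assign distinct uniformly random copies to the listed paths through that node. Let $F(m)$ be the union of the resulting paths. They meet only at $r$, so $F(m)$ is an integral point of $\mathcal P$.

Fix an integer $D\ge2$ and a large number $M$. On polynomials in $m$ of degree at most $D$, define a linear functional $L$ by

$$L(1)=1,\qquad L(m_P)=a_P,\qquad L(\text{any monomial of degree }j\ge2)=M^j.$$

Such polynomials are determined by their values on the grid $\{0,\dots,D\}^\Pi$. So $L(p)=\sum_m\gamma_mp(m)$, where $m$ ranges over the grid and the reals $\gamma_m$ do not depend on $N$. Define a signed measure of total mass 1 on solutions $F$ by

$$\mu(\mathcal E)=\sum_m\gamma_m\Pr[F(m)\in\mathcal E].$$

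The expected number of copies in $F(m)$ of an edge $e$ of $B$ is $\sum_{P\ni e}m_P+\sum_tf^t(e)$. Hence, by (7),

$$\sum_{e'\text{ copy of }e}\mu(e'\in F)=\begin{cases}f^t(e)&\text{if $e$ enters the terminal $t$,}\\W(e)&\text{otherwise.}\end{cases}\tag{8}$$

A *test* $(S,J)$ is the event that $S\subseteq F$ and $J\cap F=\emptyset$. Its size is $|S|+|J|$. It may carry one extra condition at a Steiner node $v$ not incident with $S$: either "$F$ avoids $v$" or "a path of $F$ ends at $v$".

If two edges of $S$ enter the same node or leave the same Steiner node, the test has measure zero and we disregard it. Otherwise $S$ splits into maximal paths, called *segments*. A segment is *anchored* if it ends at a terminal and *loose* otherwise. The condition "a path of $F$ ends at $v$" adds the single node $v$ as a further loose segment. Let $\tau_t$ be the segment ending at $t$, or the single node $t$ if there is none.

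Suppose a test has exactly one loose segment $\sigma$. Call a terminal $t$ *unaffected* if all of the following hold, and *affected* otherwise:

- $\bar\tau_t\subseteq\lambda_t$ with probability 1;
- $\tau_t$ starts in a later layer than the one in which $\sigma$ ends;
- $J$ has no edge from the last node of $\sigma$ to the first node of $\tau_t$.

**Lemma 9.** *If $M$ is large enough, and then $N$ is large enough, every test of size less than $D$ has nonnegative measure in each of these cases.*

*(a) Its number of loose segments is not 1.*

*(b) It has one loose segment $\sigma$, this segment has an edge, and $W(\bar\sigma)>\sum_{t\text{ affected}}f^t(\bar\sigma)$.*

*Proof.* Up to permuting copies, the number of such tests is bounded independently of $N$. So it suffices to treat one of them. Let $C$ be the event that $\bar\tau_t\subseteq\lambda_t$ for all $t$. The test never holds if $\Pr[C]=0$, if $J$ meets $S$, or if $J$ contains an edge from $r$ to a node of a segment. Its measure is then zero, so assume that none of these occurs.

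Fix $m$ and the paths $\lambda_t$. When the test holds, each segment lies on the lift of exactly one listed path. This defines an assignment of segments to listed paths with three properties:

- each segment projects into its path;
- segments assigned to the same path have node-disjoint projections;
- a single-node segment $v$ is assigned to a path ending at $\bar v$.

Any assignment with these properties is realized with probability $(1+o(1))N^{-\nu}$, where $\nu$ is the number of Steiner nodes on segments. Given that it is realized, with probability $1-O(1/N)$ all the other chosen copies avoid the endpoints of $J$ and the node $v$. In that case the test fails exactly when the assignment puts both endpoints of an edge of $J$ on the same listed path. Here $r$ lies on every listed path and $t$ lies on $\lambda_t$. Call the assignment *valid* if it does this for no edge of $J$.

It follows that $N^\nu\Pr[F(m)\text{ passes the test}]$ tends to $p(m)$, the expected number of valid assignments over the choice of the $\lambda_t$. Let $j\le D$ be the number of loose segments. The ways to choose the decoys are counted by products of falling factorials of the $m_P$, so $p$ is a polynomial of degree at most $j$. It does not depend on $M$. Since $N^\nu$ times the measure of the test tends to $L(p)$, it suffices to show that $L(p)>0$.

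Anchored segments must be assigned to their own paths $\lambda_t$, which requires $C$. Given $C$, our assumptions make every assignment valid that puts the loose segments on distinct suitable decoys.

If $j=0$, then $p=\Pr[C]>0$.

If $j\ge2$, the part of $p$ of degree $j$ is $\Pr[C]\prod_\sigma\sum_Pm_P$. The product is over loose segments, and each sum is over the nonempty set of $P\in\Pi$ suitable for that segment. So $L(p)$ is a positive multiple of $M^j$ plus $O(M^{j-1})$, which is positive for large $M$.

In case (b), given $C$, we may validly assign $\sigma$ to any decoy containing $\bar\sigma$. We may also assign it to $\lambda_t$ whenever $t$ is unaffected and $\bar\sigma\subseteq\lambda_t$. For unaffected $t$, the path $\lambda_t$ is independent of $C$. The affected terminals add a nonnegative constant to $p$. By (7),

$$L(p)\ge\Pr[C]\Big(\sum_{P\supseteq\bar\sigma}a_P+\sum_{t\text{ unaffected}}f^t(\bar\sigma)\Big)=\Pr[C]\Big(W(\bar\sigma)-\sum_{t\text{ affected}}f^t(\bar\sigma)\Big)>0.\qquad∎$$

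**Lemma 10.** *Integrate the slack of a constraint of (P1) against $\mu$ over the event $(I,J)$. The result is a possibly empty sum of measures of tests. Each of these tests adds at most one edge to $I$, at most one edge to $J$, and possibly a condition "$F$ avoids $v$".*

*Proof.* The bounds on $x_e$ give the tests $(I+e,J)$ and $(I,J+e)$. At terminals, (1) and (2) are always tight. At a Steiner node $v$, the slack of (2) is the indicator that $F$ avoids $v$, which is zero on $(I,J)$ if $v$ is incident with $I$. The slack of (3) equals $\sum_{e'\in\delta^{in}(v)}x_{e'}(1-x_e)$ on every $F(m)$. ∎

### 5.2 Sherali-Adams Lower Bounds

**Lemma 11.** *Let $T$ be a GST instance on a tree whose groups consist of leaves, with all leaves at depth $H\ge1$. Let $z$ be feasible for (GST-LP). Let $\ell\ge H+2$, $R\ge0$, $\epsilon>0$ and $s=\lfloor R/(\ell-H-1)\rfloor$. Some $\ell$-layered DST instance, with one terminal per group and the same optimum as $T$, has a point in $\mathrm{SA}_R(\mathcal P)$ of cost $\sum_vc_v(sz_v+\epsilon)$.*

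*Proof.* To form $B$, direct $T$ away from the root. For each group $X_t$, add a private path through layers $H+1,\dots,\ell$ ending at a terminal $t$, and join every leaf of $X_t$ to its first node. The new edges cost zero, so the optimum is unchanged.

Draw $\lambda_t$ according to a unit flow to $X_t$ supported by $z$. Put $W_P=sz_v+\epsilon$ if $P$ ends at a node $v$ of $T$, and $W_P=k+1$ otherwise. Apply the construction with $D=R+3$, and set $y_S=\mu(S\subseteq F)$. By (8), $y$ has the stated cost.

The left side of (4) is the integral in Lemma 10. It is therefore a sum of measures of tests of size at most $R+2$, each with $|S|\le R+1$ and no single-node loose segment. By Lemma 9(a), we need only consider such a test with exactly one loose segment $\sigma$.

If $\bar\sigma$ ends outside $T$, then $W(\bar\sigma)\ge k+1$ and Lemma 9(b) applies. Suppose it ends at $v\in T$. Then $W(\bar\sigma)=sz_v+\epsilon$, and $f^t(\bar\sigma)\le z_v$ for all $t$.

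If $\tau_t$ starts in layer $H+2$ or later, then $t$ is unaffected. So each affected terminal uses at least $\ell-H-1$ edges of $S$. Since $\sigma$ uses at least one more edge, at most $s$ terminals are affected, and Lemma 9(b) applies again. ∎

For Theorem 4(a), let $T$ be a single edge of cost 1 whose leaf forms every group. With $R=\ell-3$ we get $s=0$. The optimum is 1, while the lift has a point of cost $\epsilon$.

For part (b) we use the random instance of Halperin et al. [11]. We include a short analysis covering all the heights we need.

**Lemma 12.** *For large $k$ and $1\le H\le\frac14\log_2k$, some instance as in Lemma 11 with $k$ groups has a fractional solution of cost $2H$ and optimum at least $\frac18H^2\ln k$.*

*Proof.* Take the complete $d$-ary tree of height $H$, where $d=\lceil\ln^4k\rceil$ and edges at depth $i$ cost $2^{-i}$. Independently for each $t$, keep each edge with probability $1/2$. Let $X_t$ be the set of leaves whose root paths are kept.

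By Hoeffding's inequality [12], a given internal node keeps fewer than $\frac d2(1-\frac1{2H})$ child edges for a given $t$ with probability at most $e^{-d/(8H^2)}=e^{-\Omega(\ln^2k)}$. There are $e^{O(\ln k\ln\ln k)}$ such pairs, so with probability $1-o(1)$ this never happens. Splitting a unit flow evenly among kept edges then puts at most $2(2/d)^i$ on each edge at depth $i$. These capacities cost $2H$ in total.

Now fix a subtree hanging from a node at distance $j$ from the leaves. Scale the costs so that the node's child edges cost $1/2$, and let $c$ be the subtree's cost. Let $e^{-\phi}$ be the probability that, for a given $t$, the subtree contains no kept path from the node to depth $H$. We claim that $\phi\le4c/j^2$.

For $j=1$ we have $\phi=2c\ln2$. For $j\ge2$, sum over the children $u$ in the subtree:

$$c=\sum_u\frac{1+c_u}2,\qquad\phi=\sum_u\psi(\phi_u),\qquad\text{where }\psi(x)=-\ln\frac{1+e^{-x}}2.$$

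Here $c_u$ and $\phi_u$ are the corresponding quantities at $u$. For $x\ge0$ we have $0<\psi'(x)=1/(1+e^x)\le8/(4+x)^2$, so $\psi(x)\le(x/2)/(1+x/4)$.

Put $\beta=4/(j-1)^2$. Cauchy-Schwarz gives $(1+\beta c_u/4)(1+c_u)\ge c_u(1+\sqrt\beta/2)^2$. By induction,

$$\psi(\phi_u)\le\frac{\beta c_u/2}{1+\beta c_u/4}\le\frac{\beta}{(1+\sqrt\beta/2)^2}\cdot\frac{1+c_u}2=\frac4{j^2}\cdot\frac{1+c_u}2,$$

which proves the claim.

So a rooted subtree of cost at most $c^*=\frac18H^2\ln k$ misses a given group with probability at least $k^{-1/2}$. It meets all groups with probability at most $e^{-\sqrt k}$. Such a subtree has at most $2^Hc^*$ edges, so there are at most $(2d^H+1)^{2^Hc^*}=e^{o(\sqrt k)}$ of them. With probability $1-o(1)$, none is feasible. ∎

Apply Lemmas 11 and 12 with $H=\min\{\lfloor\ell/3\rfloor,\lfloor\frac14\log_2k\rfloor\}$. Then $\ell-H-1\ge\ell/3$, so $s\le3R/\ell$. For small $\epsilon$ the gap is at least $H\ln k/(16(1+3R/\ell))$. This proves Theorem 4(b).

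### 5.3 Lovász-Schrijver Lower Bound

Take a 4-layered instance from [20], with a solution $x$ of (P0) whose cost is $O(1/\sqrt k)$ times the optimum. Subdivide each edge $uv$ from $V_2$ to $V_3$ by a new node $p$, where $up$ costs zero and $pv$ costs $c_{uv}$. This gives a 5-layered instance $B$ with the same optimum.

Draw $\lambda_t$ from a path decomposition of a unit $r$-$t$ flow supported by $x$. With $s=R+2$ and $\epsilon>0$, put

$$W_P=\begin{cases}sx_e+\epsilon&\text{if $P$ has at most two edges and ends with $e$,}\\ s+1&\text{if $P$ has three edges,}\\ (sx_{uv}+\epsilon)/|\delta^{in}(u)|&\text{if $P$ has four edges and ends with $u,p,v$.}\end{cases}$$

Exactly $|\delta^{in}(u)|$ rooted paths end at a node $u\in V_2$. So $W(\sigma)=sx_{uv}+\epsilon$ both for the edge $pv$ and for the path $u,p,v$. Together with the first two cases, this shows that $W(\sigma)>s\max_tf^t(\sigma)$ for every path $\sigma$ of one or two edges that ends at a Steiner node.

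Apply the construction with $D=R+3$. A terminal entered by no edge of $S\cup J$ is unaffected, so Lemma 9 gives the following.

$(*)$ *A test of size at most $R+2$ has nonnegative measure if its number of loose segments is not 1, or if its only loose segment has one or two edges.*

Let $y(I,J)$ be the vector whose coordinate $0$ is the measure of $(I,J)$ and whose coordinate $e$ is the measure of $(I+e,J)$. Call $I$ *anchored* if it splits into segments and all of them are anchored. The empty set is anchored.

**Lemma 13.** *Let $I$ be anchored.*

*(a) If $|I|+|J|\le R$, then $y(I,J)\in\mathcal K_0$.*

*(b) If $|I|+|J|<R$ and $e$ is a loose segment of $I+e$, then $y(I+e,J)\in\mathcal K_j$ for every $j$.*

*Proof.* Adding at most two edges to $I$ cannot create a loose segment with more than two edges. So Lemma 10 and $(*)$ show that both vectors have a nonnegative coordinate $0$ and satisfy the homogenized constraints of (P1). Thus both lie in $\mathcal K_0$, which proves (a).

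For (b), write $y=y(I+e,J)$, and let $w$ be the head of $e$. If $y_0=0$ then $y=0$, so assume $y_0>0$. We have $y(\delta^{in}(v))=y_0$ for $v\in X+w$.

Let $v\ne w$ be a Steiner node. Then $y(\delta^{in}(v))-y(\delta^{out}(v))$ is the measure of the event that $(I+e,J)$ holds and a path of $F$ ends at $v$. If $v$ is incident with $I+e$, it is the tail of one of these edges, and the measure is zero. Otherwise the event is a test with two loose segments, and its measure is nonnegative by $(*)$.

So the edge coordinates of $y/y_0$ lie in the polytope of all $x'\in[0,1]^E$ with

$$x'(\delta^{in}(v))=1\quad(v\in X+w),\qquad x'(\delta^{out}(v))\le x'(\delta^{in}(v))\le1\quad(\text{other Steiner nodes }v).$$

These constraints describe a network flow with integral bounds on edges and nodes, in which $r$ and $w$ may supply flow and every other node may absorb it. The polytope is therefore integral, and it is contained in $\mathcal P$. Hence $y$ is a nonnegative combination of vectors $(1,x')$ with $x'\in\mathcal P$ integral, and it lies in every $\mathcal K_j$. ∎

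**Lemma 14.** *If $I$ is anchored and $|I|+|J|+j\le R$, then $y(I,J)\in\mathcal K_j$.*

*Proof.* Use induction on $j$, starting from Lemma 13(a). For $j\ge1$, take the matrix with rows $Y_0=y(I,J)$ and $Y_e=y(I+e,J)$. It is symmetric, and its diagonal equals $Y_0$. The vector $Y_0-Y_e=y(I,J+e)$ lies in $\mathcal K_{j-1}$ by induction.

There are three cases for $Y_e$. If $I+e$ does not split into segments, then $Y_e=0$. If $I+e$ is anchored, then $Y_e\in\mathcal K_{j-1}$ by induction. Otherwise $e$ is a loose segment, and Lemma 13(b) applies. ∎

In particular, $y(\emptyset,\emptyset)\in\mathrm{LS}_R(\mathcal P)$. By (8), its cost is at most $\sum_ec_e((R+2)x_e+\epsilon)$, summed over the edges of the 4-layered instance. Taking $\epsilon$ small proves Theorem 6.
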